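# A Laplace Formula for Arbitrary Polynomials using Matrix Methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The volume of a sublevel set of a real polynomial $p$ of degree $d$ in $n$ variables is estimated by a single maximization problem. To every point and level we attach $n$ widths, read off from the matrices of a perturbed polynomial. For a sublevel set contained in the unit cube, the supremum of the product of the widths equals the volume up to a factor $(d+2)^{O(n^2)}$ times the $(n-1)$-st power of a logarithm. This power cannot be lowered. A similar formula holds for $\int e^{-\beta p}$ whenever the integral is finite. The constants depend neither on the coefficients nor on $\beta$, and no convexity or nondegeneracy is assumed. Given the supremum and exact univariate root finding, the method also draws exactly uniform points from such a sublevel set. For fixed $n$ and $d$, the expected number of trials is polylogarithmic in the inverse volume.

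*2020 Mathematics Subject Classification:* 90C26, 14P10, 41A60, 14D07.

*Keywords and Phrases:* Polynomial optimization, sublevel set, volume, Laplace's method, eigenvalue problems, periods, Wronskians.

## 1 Introduction

Let $p\in\mathbf R[x_1,\dots,x_n]$ have degree $d$. Knowing the minimum of $p$ and its minimizers does not tell us how many points are nearly optimal. This is measured by the volume of $\{p<z\}$, or by the integral $\int e^{-\beta p}\,dx$. These quantities govern the cost of random search and the Bayesian comparison of fitted models. Laplace's method estimates them from the Hessian at a minimizer. It fails when the minimizer is degenerate or not isolated. At a given $\beta$, it can be wrong by an arbitrarily large factor even when the minimizer is unique and nondegenerate.

We give a replacement for the Hessian which works for every polynomial. Let $2m>d$. For a point $x$ and a level $z$ we define widths $\delta_1(x,z),\dots,\delta_n(x,z)$, each of them the distance from a coordinate of $x$ to the complex roots of an explicit univariate polynomial. Put $W=\sup_{p(x)<z}\delta_1\cdots\delta_n$. We prove that

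$$K^{-1}W\ \le\ \operatorname{vol}\{p<z\}\ \le\ K\,W\,\big(1+\log^+(R^n/W)\big)^{n-1},\qquad K=(2m)^{O(n^2)}. \tag{1}$$

The first inequality needs no assumption. The second holds when the set lies in a cube of side $R$. When the integral is finite we also obtain

$$\log\int_{\mathbf R^n} e^{-\beta p}\,dx=\sup_{p(x)<z}\Big[-\beta z+\sum_{k=1}^n\log\delta_k(x,z)\Big]+O\big(n^2\log 2m+n\log(2+\ell)\big). \tag{2}$$

Here the supremum is over $x$ and $z$, and $e^\ell$ is the ratio between the maximum and the mean of $e^{-\beta p}$ on a cube carrying at least half of the integral. The implied constants are absolute.

The widths come from the minimization method of Hanzon and Jibetean [12]. They add $\lambda\sum x_i^{2m}$ to $p$, write the critical values as eigenvalues of a matrix, and keep the dominant coefficient of the characteristic polynomial as $\lambda\downarrow0$. A related device is due to Canny [5]. We apply this construction to the partial minimizations over $x_{k+1},\dots,x_n$. For finding the minimum, the non-real roots are of no use. For the volume they turn out to be indispensable.

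Most earlier work on degenerate minima is asymptotic. For a fixed $p$, resolution of singularities gives the order of growth of the volume and of the integral [2], [22]. Collins, Greenleaf and Pramanik [8] describe the exponent through coordinate systems built from real parts of roots, and we use shifts of the same kind in our upper bound. An exact algorithm for the exponent in two variables is given in [21].

Less is known uniformly in the coefficients. The inequalities of [6] bound the volume from one side. By [9], the volume is a polynomial in subanalytic functions of the coefficients and their logarithms, but these functions are not explicit. Closest to our result are the algebraic estimates of Phong and Sturm [19]. They give the size of integrals in one complex variable in terms of distances between roots, with unspecified constants depending on the degrees and exponents. We know of no earlier explicit two-sided estimate like (1) in $n$ variables.

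The main step of the proof concerns the volumes of parallel slices. These are periods, a fact also used in [14] to compute volumes. We show that, on discs away from the singular values, the growth exponent of these periods is bounded by a polynomial in $(2m)^n$, uniformly in the coefficients. For comparison, the uniform bound of [3] for the related global problem of counting zeros of periods of plane curves is doubly exponential in the degree. Our argument joins the Wronskian technique of [13], [17] to the curvature estimates of [11], [20].

Section 2 collects the analytic tools. Section 3 defines the widths and states the two main theorems, which are proved in Section 4 together with the sampling algorithm. Examples and conclusions follow in Sections 5 and 6.

## 2 Growth of analytic functions

The letter $c$ denotes positive absolute constants, not always the same one. For a scalar or vector function holomorphic near the disc $|t|\le r$ we write $\|f\|_r=\max_{|t|\le r}|f(t)|$. Vectors and exterior products have the Euclidean norm, and endomorphisms have the Hilbert–Schmidt norm.

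### 2.1 Preliminary notions

We use the minimum modulus theorem in the following form. It is [15], Ch. I, Theorem 11, applied around a point of the unit disc where $|g|$ is largest.

**Theorem 2.1** *Let $\|g\|_{100}\le1$, $\|g\|_1\ge e^{-B}$ and $0<\varepsilon\le1/2$. Then $\log|g(t)|\ge-cB\log(1/\varepsilon)$ for all $|t|\le17$ outside a family of discs whose radii have sum at most $\varepsilon$.*

Let $X\subset\mathbf C$ be the complement of a finite set with at least two points. Let $\sigma(t)|dt|$ be its complete hyperbolic metric, normalized by $\Delta\log\sigma=\sigma^2$. The density $\sigma$ decreases when the domain is enlarged. Ahlfors' lemma [1] states that a continuous function $\tau\ge0$ on $X$, which is smooth with $\Delta\log\tau\ge\tau^2$ where it is positive, satisfies $\tau\le\sigma$.

Consider a smooth family of projective hypersurfaces of dimension $\nu-1$ over $X$. Let $\mathcal H$ be the flat bundle of their primitive cohomology groups in degree $\nu-1$. For $\nu=1$ we take all of $H^0$. Let $\mu$ be the rank of $\mathcal H$ and $\nabla$ its flat connection. The following facts are due to Griffiths; see [7], Ch. 13.

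**Theorem 2.2** *The bundle $\mathcal H$ has a Hermitian metric, the Hodge metric, and an orthogonal decomposition into smooth subbundles $H^{a,b}$, with $a,b\ge0$ and $a+b=\nu-1$, such that*

$$\nabla=\nabla_0+\theta\,dt+\theta^*d\bar t .$$

*Here $\nabla_0$ is a metric connection, $\theta$ maps $H^{a,b}$ to $H^{a-1,b+1}$, $\nabla_0^{0,1}\theta=0$, and the curvature of $\nabla_0$ is $-[\theta,\theta^*]\,dt\wedge d\bar t$.*

The next estimates are classical in substance [11], [20]. We prove them because we need the constants.

**Proposition 2.3** *Let $\mu\ge1$ and $\kappa=\nu\sqrt\mu$. With respect to the Hodge metric:*

*(i) A nonzero local flat section $s$ satisfies $\big|d\log|s|\big|\le2\kappa\sigma|dt|$.*

*(ii) If $s\not\equiv0$ is a section of $\bigwedge^j\mathcal H$ whose coordinates in flat frames are holomorphic, then $\log|s|+4\mu\kappa^2\log\sigma$ is subharmonic on $X$.*

**Proof**
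A holomorphic section $s$ of a Hermitian bundle with Chern curvature $F\,dt\wedge d\bar t$ satisfies, away from its zeros,

$$\Delta\log|s|\ge-2\langle Fs,s\rangle/|s|^2. \tag{3}$$

Apply this to the section $\theta$ of the endomorphism bundle with the connection $\nabla_0$. We get $\Delta\log|\theta|\ge2|[\theta,\theta^*]|^2/|\theta|^2$.

Let $T$ act on $H^{a,b}$ as multiplication by $a$. Then $[T,\theta]=-\theta$ and $|T|\le\kappa$, so

$$|\theta|^2=\big|\operatorname{tr}(T[\theta,\theta^*])\big|\le\kappa\,|[\theta,\theta^*]|.$$

Hence $\Delta\log|\theta|\ge|\theta|^2/\kappa^2$, and Ahlfors' lemma gives $|\theta|\le\kappa\sigma$.

A flat section satisfies $\nabla_0s=-(\theta\,dt+\theta^*d\bar t)s$, which proves (i).

The Chern connection for the holomorphic structure $\nabla^{0,1}$ is $\nabla_0-\theta\,dt+\theta^*d\bar t$. Its curvature is $-2[\theta,\theta^*]\,dt\wedge d\bar t$. On $\bigwedge^j\mathcal H$ the coefficient has operator norm at most $2j|\theta|^2\le2\mu\kappa^2\sigma^2$. Now (ii) follows from (3). □

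### 2.2 The Wronskian method

A component of a vector function can grow much faster than the norm of the vector. This cannot happen if all the Wronskians of the vector grow slowly.

**Proposition 2.4** *Let $\omega=(\omega_1,\dots,\omega_\mu)$ be holomorphic near $|t|\le100$, and put $\Lambda_j=\omega\wedge\omega'\wedge\dots\wedge\omega^{(j-1)}$. Suppose that $B\ge1$ and*

$$\|\Lambda_j\|_{100}\le e^B\|\Lambda_j\|_1,\qquad j=1,\dots,\mu.$$

*Then every linear combination $f$ of $\omega_1,\dots,\omega_\mu$ satisfies $\|f\|_{16}\le\exp\big((2\mu B)^c\big)\|f\|_2$.*

**Proof**
Let $k$ be the dimension of the span of the $\omega_l$. We may assume $k\ge1$. For $j\le k$ we have $\Lambda_j\not\equiv0$. Choose $|t_j|\le1$ with $|\Lambda_j(t_j)|=\|\Lambda_j\|_1$.

*Choice of a basis.* Put $f_i=\sum_l\gamma_{il}\omega_l$ for $i=1,\dots,k$, where the $\gamma_{il}$ are independent and uniform on the unit circle. Let $w_j$ be the Wronskian of $f_1,\dots,f_j$, and let $w_0=1$. The Cauchy–Binet formula and Hadamard's inequality give $|w_j|\le\mu^{j/2}|\Lambda_j|$.

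The number $w_j(t_j)$ is a polynomial of degree at most one in each $\gamma_{il}$. Up to sign, the coordinates of $\Lambda_j(t_j)$ occur among its coefficients. The mean of $\log|a+b\gamma|$ over the unit circle is $\log\max(|a|,|b|)$. Using this in one variable after another, the mean of $\log|w_j(t_j)|$ is at least the logarithm of the modulus of any coefficient. It is therefore at least $\log|\Lambda_j(t_j)|-\mu$.

Thus the nonnegative random variables $\log\big(\mu^{j/2}\|\Lambda_j\|_{100}/|w_j(t_j)|\big)$ have means at most $B+\mu+\mu\log\mu$. For some choice of $\gamma$ their sum is at most $B_1=3\mu^3B$. Fix this choice and rescale $f_1,\dots,f_k$ successively. We obtain

$$\|w_j\|_{100}=1,\qquad\|w_j\|_1\ge e^{-B_1},\qquad j=1,\dots,k.$$

In particular, $f_1,\dots,f_k$ is a basis of the span.

*Choice of curves.* Apply Theorem 2.1 to each $w_j$ with $\varepsilon=1/(4k)$. On $|t|\le17$, outside discs whose radii have sum at most $1/4$, we have $|w_j|\ge e^{-B_2}$ for all $j$, where $B_2=cB_1\log(4k)$.

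Call a curve good if it avoids these discs. The radii $r$ for which the circle $|t|=r$ is not good form a set of measure at most $1/2$. The same holds for the heights of horizontal lines. We can therefore choose:

- good circles of radii $2\ge r_0>\dots>r_{k-1}\ge1$, with gaps at least $1/(4k)$;
- a good circle of radius in $[16,17]$, and a good horizontal chord of it through a point $t_*$ of the imaginary axis with $|t_*|\le1/2$.

Let $\Gamma$ be the union of the large circle and the chord. Every point of $\Gamma$ is joined to $t_*$ by a path in $\Gamma$ of length at most $71$.

*The estimate.* Let $h_j$ be the Wronskian of $f_1,\dots,f_j,f$. Then $h_0=f$ and $h_k=0$. Jacobi's identity for Wronskians reads

$$w_{j-1}h_j=w_jh_{j-1}'-w_j'h_{j-1}. \tag{4}$$

On the circle of radius $r_j$, (4) and Cauchy's estimate give $\|h_j\|_{r_j}\le5ke^{B_2}\|h_{j-1}\|_{r_{j-1}}$. Hence

$$|h_j(t_*)|\le(5ke^{B_2})^j\|f\|_2,\qquad 0\le j<k.$$

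Identity (4) also says that $(h_{j-1}/w_j)'=w_{j-1}h_j/w_j^2$. Integration along $\Gamma$ gives

$$\max_\Gamma|h_{j-1}|\le e^{B_2}|h_{j-1}(t_*)|+71e^{2B_2}\max_\Gamma|h_j|.$$

Starting from $h_k=0$ we find $\max_\Gamma|f|\le\exp\big(ck(B_2+\log2k)\big)\|f\|_2$. The maximum principle finishes the proof. □

Slow growth prevents a function from having a narrow peak.

**Lemma 2.5** *If $\|g\|_{16}\le e^B\|g\|_4$ with $B\ge1$, then $|g(0)|\le cB^2\int_{-1}^1|g(t)|\,dt$.*

**Proof**
Normalize $\|g\|_{16}=1$ and let $S=\max_{[-1,1]}|g|$. The two-constants theorem in $\{|t|<16\}\setminus[-1,1]$ gives $\|g\|_4\le S^\alpha$ with an absolute $\alpha>0$. So $S\ge e^{-B/\alpha}$.

The Taylor polynomial $g_l$ of degree $l$ differs from $g$ on $[-1,1]$ by at most $16^{-l}$. Expansion in Legendre polynomials gives $\max_{[-1,1]}|g_l|\le\frac12(l+1)^2\int_{-1}^1|g_l|$. Therefore

$$S\le\tfrac12(l+1)^2\int_{-1}^1|g|+\big((l+1)^2+1\big)16^{-l}.$$

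For some $l\le cB$ the last term is at most $S/2$. □

## 3 Construction of the auxiliary polynomials

Call a polynomial in $(t,y)=(t,y_1,\dots,y_\nu)$ *dominated* if it has the form

$$Q(t,y)=at^{2m}+y_1^{2m}+\dots+y_\nu^{2m}+(\text{terms of total degree}<2m),\qquad a>0,$$

with real coefficients. Let $Z(Q)$ be the set of $t\in\mathbf C$ for which the system $Q=\partial Q/\partial y_1=\dots=\partial Q/\partial y_\nu=0$ has a solution $y\in\mathbf C^\nu$.

For every $t$, the derivatives $\partial Q/\partial y_i$ have the pairwise coprime leading monomials $y_i^{2m-1}$. They therefore form a Gröbner basis, as in [12], Proposition 3.1. The monomials with all exponents below $2m-1$ are a basis of the quotient ring. Let $A_Q(t)$ be the matrix of multiplication by $Q$ in this basis. For $\nu=0$ this means $A_Q=Q$. Its entries are polynomials in $t$. Its eigenvalues are the complex critical values of $Q(t,\cdot)$; see [10], Ch. 2, §4.

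**Proposition 3.1** *The polynomial $\det A_Q(t)$ has degree $2m(2m-1)^\nu$, and its zero set is $Z(Q)$.*

**Proof**
The second statement follows from the description of the eigenvalues. A critical point satisfies $|y_i|^{2m-1}=O\big((1+|t|+|y|)^{2m-2}\big)$ for all $i$. Hence $|y|=o(|t|)$ as $t\to\infty$. Each of the $(2m-1)^\nu$ eigenvalues is then $at^{2m}(1+o(1))$. □

Now let $p\in\mathbf R[x_1,\dots,x_n]$ be arbitrary. Fix a positive integer $m$ with $2m>\deg p$ and put

$$q_\lambda=p+\lambda(x_1^{2m}+\dots+x_n^{2m}),\qquad\lambda>0.$$

For $1\le k\le n$, regard $x_1,\dots,x_k$ as parameters. Let $A_{k,\lambda}$ be the matrix of multiplication by $q_\lambda$ modulo its derivatives with respect to $x_{k+1},\dots,x_n$. Reduction divides only by $2m\lambda$, so the entries lie in $\mathbf R[x_1,\dots,x_k,\lambda,1/\lambda]$. Write

$$\det(A_{k,\lambda}-zI)=\lambda^{e_k}\big(g_k(z)\,D_k(x_1,\dots,x_k,z)+O(\lambda)\big). \tag{5}$$

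Here $g_kD_k\neq0$ is the coefficient of the lowest power of $\lambda$. The factor $g_k\in\mathbf R[z]$ is the greatest common divisor of the coefficients of this polynomial with respect to $x_1,\dots,x_k$. Consequently there is no $z$ for which $D_k(\cdot,z)$ vanishes identically.

We write $x_{<k}=(x_1,\dots,x_{k-1})$. For real $x_{<k}$ and $z$, the polynomial

$$Q(t,y)=\lambda^{-1}\big(q_\lambda(x_{<k},t,y)-z\big) \tag{6}$$

is dominated, with $\nu=n-k$ and $A_Q=\lambda^{-1}(A_{k,\lambda}-zI)$. By Proposition 3.1, the degree of $D_k$ in $x_k$ is at most $N=(2m)^n$.

The *widths* of $p$ at $(x,z)\in\mathbf R^n\times\mathbf R$ are

$$\delta_k(x,z)=\inf\{\,|t-x_k|\ :\ t\in\mathbf C,\ D_k(x_{<k},t,z)=0\,\}\in[0,\infty].$$

We denote their product by $\delta(x,z)$, with the convention $0\cdot\infty=0$.

In the next two theorems $K=(2m)^{cn^2}$ for a suitable absolute constant $c$, and cubes have sides parallel to the axes.

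**Theorem 3.2** *Let $z\in\mathbf R$ and let $\Omega$ be a nonempty union of connected components of $\{p<z\}$. Put $W=\sup_{x\in\Omega}\delta(x,z)$.*

*(i) We have $\operatorname{vol}\Omega\ge W/K$.*

*(ii) If $W<\infty$, then for every cube $C$ of side $R$,*

$$\operatorname{vol}(\Omega\cap C)\le K\,W\big(1+\log^+(R^n/W)\big)^{n-1}.$$

**Theorem 3.3** *Let $\beta>0$ and $L=\sup\{e^{-\beta z}\delta(x,z):x\in\mathbf R^n,\ z>p(x)\}$.*

*(i) We have $\int_{\mathbf R^n}e^{-\beta p}\,dx\ge L/K$.*

*(ii) If $L<\infty$, then for every cube $C$ of side $R$, with $E=R^n\max_Ce^{-\beta p}$,*

$$\int_Ce^{-\beta p}\,dx\le K\,L\big(1+\log^+(E/L)\big)^n.$$

*(iii) If the integral over $\mathbf R^n$ is finite and $C$ carries at least half of it, then (2) holds with $\ell=\log\big(E/\int_Ce^{-\beta p}dx\big)$.*

Both $W$ and $L$ are positive, because $\delta(x,z)>0$ for almost every $x$. The proofs are given in Section 4.

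**Remark 3.4** Theorem 3.2 applies to every semi-algebraic set $S$ of positive volume. Let $S$ be given by a Boolean combination of sign conditions on nonzero polynomials $P_1,\dots,P_s$ of degree at most $d$. Take $p=-(P_1\cdots P_s)^2$, $z=0$ and $m=sd+1$. Then $\Omega=S\cap\{p<0\}$ is a union of components of $\{p<0\}$, and it differs from $S$ by a null set.

## 4 Estimating the volume

### 4.1 Periods of a dominated polynomial

Let $Q$ be dominated with $\nu\ge1$. Put $Y_t=\{y\in\mathbf C^\nu:Q(t,y)=0\}$, and let $\bar Y_t$ be its projective closure. The hyperplane at infinity meets $\bar Y_t$ transversally in the smooth variety $Y_\infty=\{\sum y_i^{2m}=0\}$, which does not depend on $t$ and is empty if $\nu=1$. By Ehresmann's theorem, the pairs $(\bar Y_t,Y_\infty)$ form a locally trivial fibration over $\mathbf C\setminus Z(Q)$.

Let $\eta=y_1\,dy_2\wedge\dots\wedge dy_\nu$. A *period* is a function

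$$I(t)=\int_{\gamma(t)}\eta,$$

where $\gamma(t)\in H_{\nu-1}(Y_t,\mathbf C)$ is a locally constant family of classes. Periods are multi-valued holomorphic functions on $\mathbf C\setminus Z(Q)$; see [2], Ch. 10.

**Lemma 4.1** *Every branch of a period is bounded on a small slit disc around any point $t_0\in\mathbf C$. Near infinity it equals $t^\nu$ times a holomorphic function of $1/t$.*

**Proof**
The first statement follows by an argument of Malgrange [16]. Away from the origin, the cone $\sum y_i^{2m}=0$ is smooth and transverse to the spheres centered at the origin. After rescaling we see that all sufficiently large spheres are transverse to $Y_t$, uniformly for bounded $t$. So there is a closed ball $\mathcal B$ such that $Y_t\cap\mathcal B$ is a deformation retract of $Y_t$ for all $t$ in the slit disc.

By Hardt's theorem ([4], Theorem 9.3.2), the slit disc is a finite union of connected semi-algebraic pieces over which the family $Y_t\cap\mathcal B$ is semi-algebraically trivial. On each piece, represent $\gamma$ at one point by a cycle of a semi-algebraic triangulation, and transport this cycle by the trivialization. The result represents $\gamma(t)$ on the whole piece, and integration over it computes $I(t)$; see [18] for integration over semi-algebraic chains.

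The transported simplices form semi-algebraic families of $(\nu-1)$-dimensional subsets of $\mathcal B$. Their volumes are uniformly bounded by the Cauchy–Crofton formula ([23], Ch. 5). Since $\eta$ is bounded on $\mathcal B$, so is $I$.

For the second statement substitute $y=ty'$. The polynomial $t^{-2m}Q(t,ty')$ depends polynomially on $1/t$. At $1/t=0$ it defines the smooth hypersurface $a+\sum y_i'^{2m}=0$. Thus the fibration extends over $t=\infty$, and on each fiber the substitution multiplies $\eta$ by $t^\nu$. □

The bounds in this lemma depend on $Q$. Only the exponents enter the next proof, and this is why its conclusion is uniform.

**Theorem 4.2** *Suppose that $Z(Q)$ does not meet the disc $|t|<200$. Then every branch $I$ of a period on this disc satisfies*

$$\|I\|_{16}\le\exp\big((2m)^{c\nu}\big)\,\|I\|_4 .$$

**Proof**
Let $Z'=Z(Q)\cup\{-200,200\}$ and $X=\mathbf C\setminus Z'$. We use the notation of Section 2.1 for the family $\bar Y_t$ over $X$. Proposition 3.1 and the formula for the primitive Betti number of a smooth hypersurface give

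$$|Z'|\le(2m)^{\nu+1}+2,\qquad\mu\le(2m)^\nu. \tag{7}$$

*Step 1: a section of $\mathcal H$.* Consider the exact Gysin sequence

$$H^{\nu-3}(Y_\infty)\to H^{\nu-1}(\bar Y_t)\to H^{\nu-1}(Y_t)\xrightarrow{\ \mathrm{res}\ }H^{\nu-2}(Y_\infty).$$

By the Lefschetz hyperplane theorem, the image of the first map is the non-primitive part. Hence $\mathcal H$ is identified, as a flat bundle, with the kernel of res.

The last local system is constant, because $Y_\infty$ does not depend on $t$. So the coordinates of $\operatorname{res}[\eta]$ are single-valued periods. By Lemma 4.1 they are polynomials of degree at most $\nu$. It follows that

$$\omega=(\nabla_{\partial/\partial t})^{\nu+1}[\eta]$$

is a single-valued holomorphic section of $\mathcal H$ over $X$. Its coordinates in a flat frame are $(\nu+1)$-st derivatives of periods, and $f=I^{(\nu+1)}$ is a linear combination of them. If $\omega=0$, then $f=0$ and we can pass to Step 4.

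*Step 2: a subharmonic function on $\mathbf C$.* Let $\Lambda_j=\omega\wedge\omega'\wedge\dots\wedge\omega^{(j-1)}$, with derivatives taken by $\nabla$. Consider a $j\le\mu$ with $\Lambda_j\not\equiv0$, and write $|\cdot|_H$ for the Hodge norm.

Let $t_0\in Z'$. Comparison with a punctured disc of small radius $r$ gives

$$\sigma(t)\le\frac1{|t-t_0|\log(r/|t-t_0|)}.$$

Integrate Proposition 2.3(i) along rays. We see that on slit discs around $t_0$, the norms of flat sections grow at most like a power of $\log(1/|t-t_0|)$. By Lemma 4.1 and Cauchy's estimate, used on two overlapping slit discs, the flat coordinates of $\omega^{(i)}$ are $O(|t-t_0|^{-\nu-1-i})$. With $b=\mu(\nu+\mu+1)$ we conclude that

$$|\Lambda_j|_H=O(|t-t_0|^{-b})\qquad(t\to t_0).$$

The family extends smoothly over infinity, so flat sections have bounded norm there. Lemma 4.1 gives $|\Lambda_j|_H=O(|t|^b)$ as $t\to\infty$.

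Put $b'=4\mu\kappa^2$ and

$$\varphi(t)=\log|\Lambda_j(t)|_H+b'\log\sigma(t)+(b+b')\sum_{t_0\in Z'}\log|t-t_0|.$$

This function is subharmonic on $X$ by Proposition 2.3(ii). Since $\sigma(t)\le2/\operatorname{dist}(t,Z')$, it is bounded above near $Z'$, so it extends subharmonically to $\mathbf C$. At infinity,

$$\varphi(t)\le B_0\log|t|+O(1),\qquad B_0=b+(b+b')|Z'|.$$

The maximum of $\varphi$ on $|t|\le r$ is a convex function of $\log r$. Its slope is therefore everywhere at most $B_0$, whatever the size of the term $O(1)$. Hence

$$\max_{|t|\le100}\varphi\le\max_{|t|\le1}\varphi+B_0\log100. \tag{8}$$

*Step 3: return to a constant norm.* The following statements hold on $|t|\le100$.

- Each $\log|t-t_0|$ varies by at most $\log3$, because $|t_0|\ge200$.
- The density $\sigma$ lies between two positive absolute constants, because $\{|t|<200\}\subset X\subset\mathbf C\setminus\{\pm200\}$.
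- Take a flat frame which is orthonormal at $t=0$. By Proposition 2.3(i), the Hodge norm on $\bigwedge^j\mathcal H$ differs from the Euclidean norm in this frame by a factor at most $e^{c\mu\kappa}$.

Together with (7) and (8), they show that the coordinate vector of $\omega$ satisfies the hypothesis of Proposition 2.4 with $B=(2m)^{c\nu}$. Therefore $\|f\|_{16}\le\exp((2m)^{c\nu})\|f\|_2$.

*Step 4: integration.* Cauchy's estimate gives $\|f\|_2\le(\nu+1)!\,\|I\|_4$. Taylor's formula gives

$$\|I\|_{16}\le\sum_{i=0}^{\nu}4^i\|I\|_4+\frac{16^{\nu+1}}{(\nu+1)!}\|f\|_{16}.$$

These inequalities and Step 3 prove the theorem. □

### 4.2 The lower bound

**Proposition 4.3** *Let $Q$ be dominated, with $\nu\ge0$. Let $G$ be a union of components of $\{Q<0\}\subset\mathbf R^{1+\nu}$, and let $v(t)$ be the $\nu$-dimensional volume of the slice $G_t=\{y:(t,y)\in G\}$. If $t_0$ is real and $Z(Q)$ does not meet the complex disc $|t-t_0|<r$, then*

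$$r\,v(t_0)\le(2m)^{c\nu}\int_{t_0-r}^{t_0+r}v(t)\,dt .$$

**Proof**
For $\nu=0$, the function $v$ is the indicator of $G$. It is constant on the interval, since $Q$ has no zero there.

Let $\nu\ge1$. An affine change of $t$ keeps $Q$ dominated, so we may assume $t_0=0$ and $r=200$. Over $(-200,200)$ the gradient of $Q$ in $y$ does not vanish on $\{Q=0\}$. Hence the part of $\{Q\le0\}$ over this interval is a manifold with boundary. Its projection to the interval is proper, and is a submersion on the interior and on the boundary. It is therefore a trivial fibration, and the closure of $G$ over the interval is a union of its components.

Thus the oriented boundaries $\partial G_t\subset Y_t$ form a continuous family of cycles. By Stokes' theorem, $v(t)=\int_{\partial G_t}\eta$ is the restriction of a period. Apply Theorem 4.2 and Lemma 2.5. □

**Proof of Theorem 3.2(i)**
Take $x\in\Omega$ with $\delta(x,z)>0$, and numbers $0<r_k<\delta_k(x,z)$. Then $D_k(x_{<k},t,z)$ has no zero on the closed disc $|t-x_k|\le r_k$.

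Choose $z'<z$ so close to $z$ that this remains true for $z'$, that $p(x)<z'$, and that $g_k(z')\ne0$ for all $k$. By (5), for sufficiently small $\lambda>0$ and every $k$, the polynomial $\det(A_{k,\lambda}(x_{<k},t)-z'I)$ has no zero on the same disc. We may also assume $q_\lambda(x)<z'$.

Since $q_\lambda\ge p$, the set $\Omega'=\Omega\cap\{q_\lambda<z'\}$ is open and closed in $\{q_\lambda<z'\}$. The same is true of corresponding slices of these two sets. Let $V_k$ be the $(n-k)$-dimensional volume of the slice of $\Omega'$ over $(x_1,\dots,x_k)$. Then $V_n=1$ and $V_0\le\operatorname{vol}\Omega$.

Apply Proposition 4.3 to the polynomial (6), with $z'$ in place of $z$. By Fubini's theorem,

$$r_kV_k\le(2m)^{c(n-k)}V_{k-1},\qquad k=1,\dots,n.$$

Hence $r_1\cdots r_n\le(2m)^{cn^2}\operatorname{vol}\Omega$. Let $r_k\uparrow\delta_k(x,z)$ and take the supremum over $x$. □

### 4.3 The upper bound and the integral

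For $w>0$ put $\psi_n(w)=\operatorname{vol}\{u\in[0,1]^n:u_1\cdots u_n\le w\}$. For $w\le1$ it equals $w\sum_{j<n}\log^j(1/w)/j!$. So in all cases

$$\psi_n(w)\le w\big(1+\log^+(1/w)\big)^{n-1}. \tag{9}$$

Put also $M=(2N+2)^n$, so that $M\le(2m)^{cn^2}$.

**Proof of Theorem 3.2(ii)**
Let $C=\prod_k[a_k,a_k+R]$. Discard the null set of points $x$ for which some $D_k(x_{<k},\cdot,z)$ vanishes identically. Define the *anchors* over $x_{<k}$ to be $a_k$ and the real parts of the roots of $D_k(x_{<k},\cdot,z)$. There are at most $N+1$ of them.

Let $u_k(x)$ be the distance from $x_k$ to the nearest anchor. It depends only on $x_1,\dots,x_k$, and $u_k\le\min(\delta_k,R)$ on $C$. In particular $u_1\cdots u_n\le W$ on $\Omega\cap C$.

For fixed $x_{<k}$ and every measurable $\phi\ge0$,

$$\int_{a_k}^{a_k+R}\phi(u_k(x))\,dx_k\le2(N+1)\int_0^R\phi(u)\,du.$$

Use this for $k=n,n-1,\dots,1$, starting with the indicator of $u_1\cdots u_n\le W$. We obtain

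$$\operatorname{vol}(\Omega\cap C)\le MR^n\psi_n(W/R^n). \tag{10}$$

Now apply (9). □

**Proof of Theorem 3.3**
(i) For every $z$ the integral is at least $e^{-\beta z}\operatorname{vol}\{p<z\}$. Apply Theorem 3.2(i).

(ii) Let $z_0=\min_Cp$. For $\Omega=\{p<z\}$ we have $W\le Le^{\beta z}$. By (10) and the substitution $u_0=e^{-\beta(z-z_0)}$,

$$\int_Ce^{-\beta p}dx=\int_{z_0}^\infty\beta e^{-\beta z}\operatorname{vol}\big(C\cap\{p<z\}\big)\,dz\le ME\int_0^1\psi_n\Big(\frac L{Eu_0}\Big)du_0=ME\,\psi_{n+1}(L/E).$$

Now apply (9).

(iii) The lower estimate is (i). For the upper one put $s=\log\big(\int_Ce^{-\beta p}dx/L\big)$. We may assume $s>0$. Since $\log(E/L)=\ell+s$, part (ii) gives

$$s\le\log K+n\log(1+\ell)+n\log(1+s).$$

Also $n\log(1+s)\le s/2+n\log2n$. Hence $s=O(n^2\log2m+n\log(2+\ell))$. Passing from $C$ to $\mathbf R^n$ adds at most $\log2$. □

### 4.4 Sampling from a sublevel set

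Pure adaptive search [24] is an idealized optimization method which needs a uniform point of a sublevel set at every step. Rejection from the unit cube takes $1/\operatorname{vol}\Omega$ trials on average. The widths reduce this to a power of the logarithm.

Let $\Omega\subset[0,1]^n$ be as in Theorem 3.2, and use the anchors for $C=[0,1]^n$. We assume exact real arithmetic and random real numbers, exact roots of univariate polynomials, and a membership test for $\Omega$.

**Algorithm 4.4** *The following procedure returns a random point of $\Omega$.*

*Step 1.* Input: the polynomials $D_k(\cdot,z)$ and a number $w$ with $W\le w\le2W$.

*Step 2.* Draw $u$ uniformly from $\{u\in[0,1]^n:u_1\cdots u_n\le w\}$.

*Step 3.* For $k=1,\dots,n$, list the distinct anchors over $x_{<k}$ in increasing order. Draw an index in $\{1,\dots,N+1\}$ and a sign, both uniformly. Let $b$ be the anchor with this index and put $x_k=b\pm u_k$. If there is no such anchor, or if $b$ is not the anchor nearest to $x_k$, go to Step 2.

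*Step 4.* If $x\in\Omega$, output $x$. Otherwise go to Step 2.

**Theorem 4.5** *The output is exactly uniform on $\Omega$. With $V=\operatorname{vol}\Omega$, the expected number of trials is at most $(2m)^{cn^2}\big(1+\log(1/V)\big)^{n-1}$.*

**Proof**
For fixed indices and signs, the map $u\mapsto x$ is triangular with slopes $\pm1$. By Fubini's theorem it preserves measure on its domain. Almost every $x\in\Omega$ arises from exactly one choice of indices, signs and $u$, namely $u=(u_k(x))_k$. This $u$ lies in the set of Step 2, because $w\ge W$.

So one trial produces the points of $\Omega$ with the constant density $1/(M\psi_n(w))$. The expected number of trials is $M\psi_n(w)/V$. By Theorem 3.2(i) we have $w\le2KV$, and (9) gives the bound. □

## 5 Examples

**A quadratic form.** Let $p=\sum a_ix_i^2$ with $a_i>0$, and take $m=2$. Every critical point in $x_{k+1},\dots,x_n$ other than the origin has a critical value of order $1/\lambda$, with a constant leading coefficient. Hence $D_k=\sum_{i\le k}a_ix_i^2-z$, up to a constant factor. The widths are largest at the origin, where $\delta_k=\sqrt{z/a_k}$. Therefore

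$$L=\frac{(n/2e\beta)^{n/2}}{\sqrt{a_1\cdots a_n}},\qquad\int e^{-\beta p}dx=\frac{(\pi/\beta)^{n/2}}{\sqrt{a_1\cdots a_n}}.$$

We recover the Hessian determinant of Laplace's method. We also see that $K$ must be at least $(n/2\pi e)^{n/2}$.

**A misleading Hessian.** Let

$$p=x_1^2+(x_1^2+a^2)x_2^2,\qquad0<a\le1,$$

and take $m=3$. The origin is the only minimizer, and it is nondegenerate. With $s=x_1^2+\lambda x_1^6-z$ we find

$$\det(A_{1,\lambda}-zI)=s\Big(s^2+\frac{4(x_1^2+a^2)^3}{27\lambda}\Big)^2 .$$

So $D_1=(x_1^2-z)(x_1^2+a^2)^6$, up to a constant factor, and $D_2=p-z$. At the level $z=1$,

$$\delta_1=\min\Big(1-|x_1|,\sqrt{x_1^2+a^2}\Big),\qquad\delta_2=\sqrt{\frac{1-x_1^2}{x_1^2+a^2}}-|x_2|,$$

and $W=1$. The true area of $\{p<1\}$ is asymptotic to $4\log(1/a)$ as $a\downarrow0$. This agrees with (1) for $R=2/a$. The Hessian predicts $\pi/a$.

Using only the real roots of $D_1$ would give $W=1/a$, and Theorem 3.2(i) would be false. The non-real roots $\pm ia$ do not correspond to any point of the complex curve $p=1$. They come from its behavior at infinity, which the perturbation detects.

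**The logarithm is needed.** Apply Remark 3.4 to $S_\varepsilon=\{x\in(0,1)^n:x_1\cdots x_n<\varepsilon\}$. The $D_k$ depend piecewise rationally on $\varepsilon$, up to constant factors. Hence $W$ is a positive semi-algebraic function of $\varepsilon$, and it is asymptotic to a multiple of a power of $\varepsilon$. Since $\operatorname{vol}S_\varepsilon=\psi_n(\varepsilon)$, Theorem 3.2 forces the exponent to be $1$. So $\operatorname{vol}S_\varepsilon/W$ has the exact order $\log^{n-1}(1/W)$, and the power $n-1$ in (1) cannot be lowered.

## 6 Conclusions

The matrices which give the minimum of a polynomial also give the size of its sublevel sets and of its Laplace integrals. Any single point yields a lower bound, through $n$ univariate root computations. On a cube, the supremum over all points yields an upper bound, up to the factor $K$ and a power of a logarithm. The estimates hold at every level and every $\beta$, so they also cover the transition between nondegenerate and singular behavior.

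The asymptotic theory appears as a limit. Suppose that $p$ has the minimum $p_*$ and that $\{p<z\}$ is bounded for some $z>p_*$. At the level $p_*+\varepsilon$, the quantity $W$ is semi-algebraic in $\varepsilon$. By Theorem 3.2, its leading Puiseux exponent is the growth exponent of the volume, that is, the real log canonical threshold of $p-p_*$.

We do not know the best value of $K$. For fixed degree $d\ge2$ and the smallest admissible $m$, its logarithm has order between $n\log n$ and $n^2$.
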